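# A short consistency proof for kernel identification of Hammerstein systems

Claude

*Autonomous unpublished manuscript*

The kernel regression estimate of the non-linearity in a multiple-input Hammerstein system is considered. The inputs are independent and have a common density, the signals inside the system have finite variance, and the weighting sequence is summable. A short proof is given of the theorem of Greblicki and Pawlak that, under their conditions on the kernel and the bandwidth, the characteristic is recovered in probability, up to an additive constant, at almost every point where the density is positive. The cross-covariances of the output are never evaluated, because at each fixed lag the terms of the kernel-weighted disturbance are orthogonal. Removing the constant by subtracting the estimate at the origin requires a condition there, which is tacit in the original and cannot be dropped.

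## 1. Introduction

A Hammerstein system passes its input through a memoryless characteristic $m$ and then through a linear filter with weighting sequence $\{g_k\}$. Both stages are disturbed by noise, and only the input and the final output are observed. The task is to recover $m$ without assuming a parametric form.

Greblicki and Pawlak (1986) treated this as a regression problem and applied the estimate of Nadaraya (1964) and Watson (1964). In Greblicki and Pawlak (1987), cited below as GP, they proved its almost everywhere consistency for vector inputs and stable state-space dynamics. That result, Theorem 2 of GP, is the subject of this paper. For independent observations, results of this type are due to Devroye (1981) and Greblicki *et al.* (1984). Later work on Hammerstein systems includes Krzyżak (1990) and Mzyk (2007).

The difficulty is that the disturbance at the output is built from the same inputs as the kernel weights. GP meet it by expanding the variance of the numerator of the estimate. Three lemmas evaluate the resulting variances and covariances, and a fourth, quoted from Wheeden and Zygmund (1977), supplies their limits. The shortest earlier proof known to me is in the monograph of Greblicki and Pawlak (2008, Chap. 3). As I recall it, that proof works with the weighting sequence instead of the state vector, but still evaluates and sums the covariances.

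Here the order of summation is changed. If the lag is fixed and time is summed first, every cross term vanishes, and the lags can then be added by the triangle inequality. This replaces the three covariance lemmas of GP. One application of Markov's inequality handles the ratio, so the limit of the numerator is not needed either. The required fact about kernels is proved in a few lines. Apart from elementary probability and integration, only Lebesgue's differentiation theorem is quoted.

The tools themselves are not new. Splitting a dependent sum into orthogonal sums indexed by a lag goes back to Gordin (1969) and Hannan (1973); see also Wu (2005). Lemma 1 is an elementary, time-reversed instance of that device. Bounding the approximation error in the first absolute moment follows Devroye (1981). Lemma 2 is classical (Wheeden and Zygmund 1977, Theorem 9.13), and its proof uses the familiar comparison of a kernel with a mixture of balls, as in Greblicki *et al.* (1984). The contribution is their combination into a proof that needs no covariance formulas.

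## 2. Problem statement and preliminaries

The inputs $U_n$, $n=\ldots,-1,0,1,\ldots$, are independent random vectors in $\mathbb R^d$ with a common density $f$, and $\|\cdot\|$ is any norm on $\mathbb R^d$. The output is

$$Y_n=\sum_{k=0}^\infty g_k\big(m(U_{n-k})+\xi_{n-k}\big)+\eta_n,\qquad g_0=1. \tag{1}$$

Each of $\{\xi_n\}$ and $\{\eta_n\}$ is a sequence of uncorrelated zero-mean variables, independent of the input sequence. Their variances $\sigma_\xi^2$ and $\sigma_\eta^2$ are finite. The function $m$ is Borel, and

$$Em^2(U_0)<\infty,\qquad \sum_{k=0}^\infty|g_k|<\infty. \tag{2}$$

GP assume that $E\|U_0\|^2<\infty$, that $|m(u)|\le c_1+c_2\|u\|$, and that $g_k=c^TA^{k-1}b$ for $k\ge1$ with $A$ asymptotically stable. These assumptions imply (2).

Put $\theta_n=m(U_n)-Em(U_0)$ and $\sigma_\theta^2=E\theta_0^2$. With $\gamma=Em(U_0)\sum_{k\ge1}g_k$ and $\psi=m+\gamma$, equation (1) becomes

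$$Y_i=\psi(U_i)+Z_i,\qquad Z_i=\eta_i+\sum_{k\ge0}g_k\xi_{i-k}+\sum_{k\ge1}g_k\theta_{i-k}. \tag{3}$$

The series converge in mean square, since the $L_2$ norms of the terms of $Z_i$ add up to

$$\sigma=\sigma_\eta+\sigma_\xi\sum_{k\ge0}|g_k|+\sigma_\theta\sum_{k\ge1}|g_k|<\infty .$$

For a point $u$, a kernel $K$ and a bandwidth $h=h(n)>0$, write $K_i=K((u-U_i)/h)$. The estimates of GP are

$$\hat\psi_n(u)=\frac{\sum_i K_iY_i}{\sum_i K_i},\qquad \hat m_n(u)=\hat\psi_n(u)-\hat\psi_n(0).$$

Sums over $i$ run from $0$ to $n-1$, and $0/0=0$.

To describe the points of convergence, let

$$\varphi_u(v)=|f(v)-f(u)|+|m(v)-m(u)|f(v),\qquad \Phi_u(r)=r^{-d}\int_{\|v-u\|\le r}\varphi_u(v)\,dv .$$

Call $u$ *regular* if $f(u)>0$ and $\Phi_u(r)\to0$ as $r\to0$. Every point at which $f$ is positive and both $f$ and $m$ are continuous is regular.

Lebesgue's differentiation theorem states that, for integrable $F$,

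$$\lim_{r\to0}r^{-d}\int_{\|v-u\|\le r}|F(v)-F(u)|\,dv=0$$

for almost all $u$ (Wheeden and Zygmund 1977, Chap. 7). Apply it to $f$ and to $mf$. Since

$$\varphi_u(v)\le(1+|m(u)|)\,|f(v)-f(u)|+|m(v)f(v)-m(u)f(u)|,$$

*almost every $u$ with $f(u)>0$ is regular.*

## 3. Non-linear subsystem identification

The kernel is a bounded non-negative Borel function such that, for some $\lambda>0$,

$$0<\int K(v)\,dv<\infty,\qquad K(v)=O(\|v\|^{-d-\lambda})\ \text{ as }\|v\|\to\infty. \tag{4}$$

The bandwidth satisfies

$$h(n)\to0,\qquad nh^d(n)\to\infty. \tag{5}$$

These are the conditions of GP, where $\int K>0$ is understood.

**Theorem 1**

Let the system be as in Section 2, and let (4) and (5) hold.

(a) At every regular point $u$, and hence for almost all $u$ with $f(u)>0$,

$$\hat\psi_n(u)\to m(u)+\gamma\quad\text{in probability.}$$

(b) The convergence

$$\hat m_n(u)\to m(u)\quad\text{in probability, for almost all $u$ with $f(u)>0$,} \tag{6}$$

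holds if and only if $\hat\psi_n(0)\to\gamma$ in probability. In particular, it holds if $m(0)=0$ and the origin is regular.

The proof is given in Section 4.

GP state (6) with $m(0)=0$ as the only condition at the origin. Their proof establishes (a) for almost all $u$ and tacitly uses it at $u=0$. Some further condition is unavoidable. Take a Gaussian input, the kernel $e^{-\|v\|^2}$, no noise and $g_k=0$ for $k\ge1$, and let $m(0)=0$ and $m(v)=1$ for $v\ne0$. Almost surely every $Y_i$ equals $1$, so $\hat m_n\equiv0$ and (6) fails. Thus (a) contains what GP prove, and (b) gives their stated conclusion in every case in which it is true.

The global result of GP also follows. The boundedness assumed below holds under their growth condition whenever $f$ has compact support.

**Theorem 2**

In addition to the assumptions of Theorem 1, let $m$ be bounded on $\{f>0\}$, let $m(0)=0$, and let the origin be regular. Then

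$$E\int(\hat m_n(u)-m(u))^2f(u)\,du\to0 .$$

## 4. Proof of Theorem 1

Multiplying $K$ by a positive constant does not change the estimates, so assume $0\le K\le1$. Fix $u$ and put

$$p=EK_0,\qquad q=E\{K_0\,|m(U_0)-m(u)|\}.$$

Both depend on $h$, and $EK_0^2\le p$.

**Lemma 1**

$$E\Big(\sum_iK_iZ_i\Big)^2\le\sigma^2np .$$

*Proof.* Fix a lag $k$ and let $e_i$ be one of the sequences occurring in (3): $\eta_i$, or $\xi_{i-k}$ with $k\ge0$, or $\theta_{i-k}$ with $k\ge1$. Then

$$E\{K_ie_i\,K_je_j\}=0\qquad\text{for } i<j .$$

For the two noises, the expectation factors as $E\{K_iK_j\}E\{e_ie_j\}=0$. In the third case, the index $i-k$ is smaller than each of $i$, $j$ and $j-k$. The zero-mean factor $\theta_{i-k}$ is therefore independent of the product of the other three.

In all cases $e_i$ is independent of $K_i$, so

$$E\Big(\sum_iK_ie_i\Big)^2=n\,EK_0^2\,Ee_0^2\le np\,Ee_0^2 .$$

Take square roots and add over the terms of $Z_i$ in (3), using the triangle inequality in $L_2$. □

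**Lemma 2**

If $u$ is regular, then $h^{-d}p\to f(u)\int K$ and $h^{-d}q\to0$ as $h\to0$.

*Proof.* Since $K$ is bounded and satisfies (4), there is a constant $C$ with

$$K(x)\le \frac{C}{d+\lambda}\max(1,\|x\|)^{-d-\lambda}=C\int_1^\infty \mathbf 1\{\|x\|\le t\}\,t^{-d-\lambda-1}\,dt .$$

Interchanging the integrals gives

$$\Big|h^{-d}p-f(u)\int K\Big|+h^{-d}q\;\le\; h^{-d}\int K\Big(\frac{u-v}{h}\Big)\varphi_u(v)\,dv\;\le\; C\int_1^\infty\Phi_u(th)\,t^{-1-\lambda}\,dt .$$

By regularity, $\Phi_u(r)\to0$ as $r\to0$. Also, $\varphi_u$ is at most $f(u)$ plus an integrable function, so $\Phi_u$ is bounded on every half-line $[r_0,\infty)$ with $r_0>0$. Hence $\Phi_u$ is bounded, and the last integral tends to zero by dominated convergence. □

*Proof of Theorem 1.* Let

$$D=\sum_iK_i,\qquad N=\sum_iK_i\big(Y_i-\psi(u)\big)=\sum_iK_i\big(m(U_i)-m(u)\big)+\sum_iK_iZ_i .$$

Lemma 1 and the independence of the $K_i$ give, respectively,

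$$E|N|\le nq+\sigma\sqrt{np},\qquad E|D-np|\le\sqrt{np}. \tag{7}$$

Let $\varepsilon>0$. If $|\hat\psi_n(u)-\psi(u)|>\varepsilon$, then $|N|\ge\varepsilon D$ (trivially so when $D=0$), and therefore $|N|+\varepsilon|D-np|\ge\varepsilon np$. Whenever $p>0$, Markov's inequality and (7) yield

$$P\{|\hat\psi_n(u)-\psi(u)|>\varepsilon\}\le\frac1\varepsilon\Big(\frac qp+\frac{\sigma+\varepsilon}{\sqrt{np}}\Big). \tag{8}$$

At a regular point, Lemma 2 and (5) show that $np\to\infty$ and $q/p\to0$. This proves (a). Part (b) follows from (a) and the identity

$$\hat m_n(u)-m(u)=\big[\hat\psi_n(u)-\psi(u)\big]-\big[\hat\psi_n(0)-\gamma\big], \tag{9}$$

since $\psi(0)=\gamma$ when $m(0)=0$. □

## 5. Proof of Theorem 2

Let $u$ be regular and put $w_i=K_i/D$. Write $\hat\psi_n(u)=S_n+T_n$, where

$$S_n=\sum_iw_i\sum_{k\ge0}g_km(U_{i-k}),\qquad T_n=\sum_iw_i\Big(\eta_i+\sum_{k\ge0}g_k\xi_{i-k}\Big).$$

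The term $S_n$ is the estimate for the noise-free system, so it tends to $\psi(u)$ in probability by Theorem 1. It is almost surely bounded by a constant independent of $n$ and $u$, so it also converges in mean square.

The weights $w_i$ depend on the input alone. The argument used for the noises in Lemma 1 therefore applies with $w_i$ in place of $K_i$, and gives

$$ET_n^2\le\sigma^2E\sum_iw_i^2\le\sigma^2E\frac1{\max(1,D)} .$$

This tends to zero, because $D\to\infty$ in probability by (7).

Hence $E(\hat\psi_n(u)-\psi(u))^2$ tends to zero at every regular point, including the origin, and is bounded uniformly over $n$ and over such points. Identity (9), Fubini's theorem and dominated convergence complete the proof. □

## 6. The rate of convergence

Inequality (8) holds for each $n$, so it also gives the rate found by GP.

**Theorem 3**

In addition to the assumptions of Theorem 1, let $K$ have compact support and let $m(0)=0$. Suppose that $u$ and the origin are regular, and that $m$ is Lipschitz in a neighbourhood of each. If $h(n)\sim n^{-1/(2+d)}$, then the sequence

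$$n^{1/(2+d)}\,|\hat m_n(u)-m(u)|$$

is bounded in probability.

*Proof.* The compact support and the Lipschitz condition give $q/p=O(h)$. By Lemma 2, $(np)^{-1/2}=O((nh^d)^{-1/2})=O(h)$. Taking $\varepsilon=th$ in (8) gives

$$P\{|\hat\psi_n(u)-\psi(u)|>th\}\le C'(t^{-1}+h)$$

for all large $n$ and all $t>0$, with $C'$ independent of $n$ and $t$. The same bound holds at the origin, and (9) finishes the proof. □

## 7. Concluding remarks

In the proof of Theorem 1, the dependence of the observations enters only through Lemma 1, and the dynamics affect the bound (8) only through $\sigma$. No state-space description or mixing condition is involved. The input density is not used in deriving (8), which is thus valid for independent inputs with any common distribution whenever $p>0$. What the shorter route does not provide is the exact asymptotic variance of the numerator. The covariance calculation identifies that quantity, but none of the three theorems requires it.
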